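# RELAY: A Product Law for the Committed Risk of Anytime-Valid Knowledge Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

The editing controller SAVER runs one test martingale for each of $m$ prediction-set boundaries and commits an edit at the smallest boundary not in alarm. Its theory concerns alarms, while its experiments report the average risk of the committed edits. We determine how the two are related. For risk tolerance $\theta$, the worst-case long-run committed risk of SAVER with full evaluation is exactly $1-(1-\theta)^m$. This is $0.91$ at its default setting $\theta=0.1$, $m=23$. We then characterize what any controller with false-alarm level $\alpha$ can guarantee. Up to an additive $m-1$, a bound on cumulative committed risk is enforceable if and only if every null process violates it with probability at most $\alpha^m$. A controller with a single martingale, RELAY, attains this limit. The minimax excess risk over $T$ edits is therefore asymptotic to $\sqrt{2\theta(1-\theta)m\log(1/\alpha)/T}$ when $1\ll m\ll T$, and it vanishes if and only if $m=o(T)$. We also find the sharp constants for fixed $m$ and for a limited evaluation budget.

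## 1 Introduction

In sequential knowledge editing, each accepted update changes the model on which later updates act. SAVER (Anonymous, 2026) screens these updates with anytime-valid tests, one for each boundary on a grid. It commits an edit whenever some boundary is admissible, and reports the smallest such boundary. A boundary whose conditional risk stays below $\theta$ is unlikely ever to be discarded.

A user also needs to know how much risk gets through. In SAVER's main experiments, the average committed risk is just below $\theta$, but its theorems do not bound this quantity. Timans et al. (2025), who study the same kind of monitor, likewise give no guarantee for an adaptively selected threshold. This leaves the following question:

*How much risk can a controller be forced to commit, if it may abandon a boundary only on anytime-valid evidence?*

A union bound suggests that a grid of $m$ boundaries should cost $\log m$. The true cost is linear in $m$. A deteriorating model can violate one boundary at a time while all larger ones look perfect. Evidence against each boundary must then be collected afresh, and risk is committed while it is collected. Our contributions are:

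- We compute SAVER's worst-case long-run committed risk (Theorem 1). It equals $\theta$ for one boundary and tends to $1$ as the grid is refined.
- We propose RELAY, which hands a single martingale from each boundary to the next. It controls false alarms and bounds committed risk on every sequence (Lemma 1 and Theorem 2).
- We prove a product law: $m$ boundaries at levels $\alpha_1,\dots,\alpha_m$ cost as much as one boundary at level $\prod_j\alpha_j$ (Theorem 3). This gives the minimax risk with its constant (Corollary 1).
- We find the minimax risk when only $n$ candidates may be evaluated (Theorem 4).

Related work is discussed in Appendix A.

## 2 The Proposed Framework

Index the boundaries $\beta_1<\dots<\beta_m$ by $j$. Candidate $t$ has probe miscoverage risks
$$D_t(1)\ge D_t(2)\ge\dots\ge D_t(m).$$
These lie in a fixed finite set $\mathcal V\subset[0,1]$ containing $0$ and $1$, as they do for probe sets of bounded size. Fix $\theta\in(0,1)$ and put $\sigma^2=\theta(1-\theta)$.

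A *controller* sees $D_t$ and outputs $J_t\in\{1,\dots,m+1\}$, possibly at random. If $J_t\le m$, the edit is committed at boundary $J_t$. If $J_t=m+1$, it is rejected. A *stream* specifies the law of $D_t$ given the history $\mathcal F_{t-1}$ of risks and decisions. The model and editor are black boxes, so we allow every stream.

### 2.1 False Alarms and Committed Risk

Let $H_j$ be SAVER's null hypothesis for boundary $j$: $\mathbb E[D_t(j)\mid\mathcal F_{t-1}]\le\theta$ for all $t$. A controller is *valid at levels* $\alpha_1,\dots,\alpha_m$ if, for each $j$,
$$\Pr(\exists t:J_t>j)\le\alpha_j\quad\text{on every stream satisfying }H_j.\tag{1}$$
It is *$\alpha$-valid* if (1) holds with every $\alpha_j=\alpha$. Applying (1) to the smallest true null shows that the family-wise false-alarm probability is then at most $\alpha$.

Let $Y_1,Y_2,\dots$ list the risks $D_t(J_t)$ of the committed edits, and let $N_t$ count the commits up to round $t$. The *committed excess* and the *committed risk* are
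$$E_t=\sum_{i\le N_t}(Y_i-\theta),\qquad \widehat D_t=\theta+E_t/N_t .$$

### 2.2 The Committed Risk of SAVER

With full evaluation, SAVER computes
$$M_t(j)=\prod_{s\le t}\bigl(1+\lambda_s(j)(D_s(j)-\theta)\bigr),$$
where $\lambda_s(j)$ maximizes $\sum_{u<s}\log(1+\lambda(D_u(j)-\theta))$ over $\lambda\in[0,\lambda_{\max}]$. It outputs the least $j$ with $M_t(j)<\tau:=m/\alpha$, and rejects if there is none. By Ville's inequality it is valid at levels $\alpha/m$. We assume $0<\lambda_{\max}<1/\theta$, which holds whenever its parameter $q_{\min}$ is below $1$.

**Theorem 1.** *Let $r_m=1-(1-\theta)^m$ and $T\ge2$.*

*(a) There is a deterministic risk sequence on which SAVER commits all $T$ edits and $\widehat D_T\ge r_m-1/(\theta T)$.*

*(b) There is a constant $C=C(\theta,\lambda_{\max},\tau,\mathcal V)$ such that, on every sequence with $N_T\ge1$,*
$$\widehat D_T\le r_m+Cm\sqrt{T\log T}/N_T .$$

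*Proof.* See Appendix B.1. □

**Remark 1.** Whenever the acceptance rate stays bounded away from zero, the error term in (b) vanishes, so $r_m$ is the exact worst case. The sequence in (a) is a monotone degradation, in which each boundary accumulates credit before it is needed and spends it once deployed. The same obstruction applies to the sampled version of SAVER (Appendix B.1).

### 2.3 One Martingale for All Boundaries

RELAY avoids this credit by recording only the risks at the boundary in use. Write $xv$ for the word $x$ followed by the letter $v$. Call $h:\mathcal V^*\to[0,\infty)$ a *potential* if
$$\sum_v\mu(v)h(xv)\le h(x)\tag{2}$$
for every word $x$ and every distribution $\mu$ on $\mathcal V$ with mean at most $\theta$.

Given levels $a_1,\dots,a_m\in(0,1)$, set $c_j=\prod_{i>j}a_i$, so that $c_0<\dots<c_m=1$. Take a potential with $h(\emptyset)\le c_0$. RELAY starts with $j=1$ and an empty *ledger* $x$. In round $t$ it acts as follows:

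1. If $j=m+1$, it changes nothing.
2. Otherwise, if $h(xD_t(j))<c_j$, it appends $D_t(j)$ to the ledger.
3. Otherwise, it increases $j$ by one and leaves the ledger unchanged.

It then outputs $J_t=j$. Omitting the triggering observation in step 3 ensures that the next test inherits no overshoot.

**Lemma 1.** *RELAY is valid at levels $a_1,\dots,a_m$.*

*Proof.* See Appendix B.2. □

For an explicit version that needs no horizon, take $a_j=\alpha$ and $h=\alpha^mM$, where
$$M(x)=\frac1{1-\theta}\int_\theta^1\prod_i\Bigl(1+\frac{p-\theta}{\sigma^2}(x_i-\theta)\Bigr)\,dp.\tag{3}$$
This version leaves boundary $j$ when $M$ would reach $\alpha^{-j}$.

**Theorem 2.** *RELAY with the mixture (3) is $\alpha$-valid. On every sequence and at every round $t$, with $j=\min(J_t,m)$,*
$$E_t\le\sigma\sqrt{2N_tB_t}+2B_t+j-1,\qquad B_t=j\log(1/\alpha)+\log\bigl(e(N_t+1)\bigr).$$

*Proof.* See Appendix B.3. □

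**Remark 2.** For any fixed grid, $\limsup_t\widehat D_t\le\theta$ whenever $N_t\to\infty$. The bound charges only for the boundaries actually reached.

## 3 Theoretical Analysis

We now show that a charge of $\log(1/\alpha)$ per boundary is necessary.

### 3.1 The Product Law

An *envelope* is a nondecreasing function $\psi:\{0,1,\dots\}\to[0,\infty]$. A sequence $x$ *crosses* $\psi$ if $\sum_{i\le k}(x_i-\theta)>\psi(k)$ for some $k$. A *null law* is the law of a $\mathcal V$-valued process with $\mathbb E[X_k\mid X_1,\dots,X_{k-1}]\le\theta$ for all $k$. Define
$$\Gamma(\psi)=\sup_{P\text{ null}}P(X\text{ crosses }\psi).$$
This quantity involves neither a grid nor a controller.

**Theorem 3.** *Let $\delta\in[0,1)$, let $0<\alpha_j<1-\delta$, and put*
$$\gamma=\prod_{j=1}^m\frac{\alpha_j}{1-\delta}.$$

*(a) If $\Gamma(\psi)\le\gamma$, there is a controller, valid at levels $\alpha_1,\dots,\alpha_m$, whose committed risks cross $\psi+m-1$ with probability at most $\delta$ on every stream.*

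*(b) If $\Gamma(\psi+m-1)>\gamma$, then for every controller valid at these levels there is a stream on which, with probability greater than $\delta$, the committed risks cross $\psi$ before any edit is rejected.*

*Proof.* See Appendix B.4. □

**Remark 3.** For $\delta=0$, the controller in (a) is deterministic and its guarantee holds on every sequence. The stream in (b) reacts to past decisions. Against a deterministic controller, one of its realizations is a fixed bad sequence.

### 3.2 Minimax Committed Risk

Fix $\delta\in[0,1)$ and $\alpha\in(0,1-\delta)$, and put $\kappa=\log((1-\delta)/\alpha)$. Let $R_T(m)$ be the infimum of those $b\ge0$ for which some $\alpha$-valid controller has $\Pr(\max_{t\le T}E_t>b)\le\delta$ on every stream. Write $\bar\Phi$ for the standard normal upper tail.

**Corollary 1.** *For any sequence $m=m_T=o(T)$,*
$$R_T(m)\sim\sigma\sqrt T\;\bar\Phi^{-1}\bigl(e^{-m\kappa}/2\bigr).$$
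*If also $m\to\infty$, then $R_T(m)\sim\sigma\sqrt{2m\kappa T}$. For arbitrary $m_T$, we have $R_T(m_T)=o(T)$ if and only if $m_T=o(T)$.*

*Proof.* See Appendix B.5. □

**Remark 4.** For $\delta=0$ and $\log T\ll m\ll T$, the explicit controller of Theorem 2 attains this constant without knowing $T$.

### 3.3 Limited Probe Evaluation

Suppose now that the controller sees $D_t$ only if it chooses to evaluate the candidate, written $K_t=1$. The choice may be adaptive. As in SAVER, $K_t$ and $D_t$ are conditionally independent given the history, which now includes past evaluation choices. The excess $E_t$ still counts the true risks of all committed edits. Let $R_{T,n}(m)$ be the minimax value when at most $n$ of the first $T$ candidates may be evaluated.

**Theorem 4.** *Let $\delta>0$. If $m\to\infty$, $m=o(n)$ and $n\le T$, then*
$$\frac{R_{T,n}(m)}{T}\sim\sigma\sqrt{\frac{2m\kappa}{n}}.$$
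*Evaluating candidates uniformly at random attains this value.*

*Proof.* See Appendix B.6. □

**Remark 5.** A small excess risk $\epsilon$ thus requires about $2\sigma^2m\kappa/\epsilon^2$ evaluations, however long the stream is. The count is linear in $m$ even though each evaluation reveals the risk at all $m$ boundaries.

## 4 Numerical Consequences

Table 1 evaluates our bounds at SAVER's defaults $\theta=\alpha=0.1$ and $m=23$, with $\delta=0$. Every row has family-wise false-alarm level $0.1$. The entries are proved bounds, derived in Appendix B.7. We ran no editing experiments.

**Table 1.** Worst-case value of $\theta+\max_{t\le T}E_t/T$.

| Controller | $T=500$ | $T=5000$ | $T\to\infty$ |
|---|---|---|---|
| SAVER, full evaluation | $\ge0.891$ | $\ge0.909$ | $0.911\ldots$ |
| RELAY, tuned to $T$ | $\le0.307$ | $\le0.152$ | $0.1$ |
| Every $\alpha$-valid controller | $\ge0.206$ | $\ge0.137$ | $\ge0.1$ |

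## 5 Conclusion

Across a boundary grid, false-alarm levels multiply, and their product determines how tightly committed risk can be controlled. RELAY attains this limit, whereas SAVER's worst-case risk stays above the tolerance for every $m\ge2$. These are worst-case results over risk sequences and do not contradict SAVER's benchmark measurements. RELAY never lowers its boundary, and its rejection is permanent. We have not determined the cost of also requiring fast recovery after a temporary degradation.

## A Related Works

### A.1 Anytime-Valid Risk Monitoring

The closest works are SAVER and Timans et al. (2025). Both use betting martingales (Waudby-Smith & Ramdas, 2024) to bound false alarms and the detection delay at a fixed threshold. Neither bounds the risk at the selected threshold. Xu et al. (2024) and Khosravi & Huo (2026) test the opposite null, so that a threshold is deployed only after evidence that it is safe.

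### A.2 Risk Control on Arbitrary Sequences

Adaptive conformal inference and rolling risk control (Gibbs & Candès, 2021; Feldman et al., 2023) bound average loss on every sequence. They raise the threshold after individual errors and make no promise of the form (1).

Gui et al. (2026) and Liang et al. (2026) find the optimal rates for combining long-run coverage with training-conditional accuracy on i.i.d. data. Under their criteria, a cumulative error of order $\sqrt T$ can be enforced at no cost in rate, even on a continuum of thresholds. Under (1), whose null allows drift, the order is $\sqrt{mT}$, and no sublinear guarantee survives on arbitrarily fine grids.

Committed risk is also an analogue of average outgoing quality in continuous sampling inspection (Dodge, 1943; Wald & Wolfowitz, 1945; Derman et al., 1959).

### A.3 Techniques

Turning a conditional crossing probability into a test martingale goes back to Ville (1939); see also Ramdas et al. (2020). Dividing a rare event into stages whose probabilities multiply is the idea of multilevel splitting (Glasserman et al., 1999). Our lower bounds use Doob's conditioning transform and the usual sequential change of measure. The regret estimate in B.1 follows Hazan et al. (2007), and the mixture estimate in B.3 follows Cover (1991) and Blum & Kalai (1999). To our knowledge, the formula of Theorem 1, the product law and its minimax consequences are new.

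## B Proofs

Throughout, $\mathrm{kl}(p\|\theta)$ is the Bernoulli relative entropy. We put
$$I_t=\max(1,J_1,\dots,J_{t-1}),\qquad \rho_0=0,\qquad \rho_j=\inf\{t:J_t>j\}\quad(1\le j\le m).$$
For $j\le m$, we have $I_t=j$ exactly when $\rho_{j-1}<t\le\rho_j$. Ville's inequality states that a nonnegative supermartingale started at $w$ reaches $c$ with probability at most $w/c$.

### B.1 Proof of Theorem 1

First fix a boundary and drop its index. Write
$$x_t=D_t-\theta,\quad S_t=\sum_{s\le t}x_s,\quad f_t(\lambda)=\sum_{s\le t}\log(1+\lambda x_s).$$
Let $G_t=f_t(\lambda_{t+1})=\max f_t$, and define the regret $U_t=G_t-\log M_t$, with $U_0=0$. Since $G_{t-1}=f_{t-1}(\lambda_t)$,
$$U_t-U_{t-1}=f_t(\lambda_{t+1})-f_t(\lambda_t)\ge0.\tag{i}$$
In particular $\log M_t\le G_t\le\lambda_{t+1}S_t$, so
$$S_t\le0\ \Longrightarrow\ M_t\le1.\tag{ii}$$

**Part (a).** Put $t_m=T$ and $t_{j-1}=\lceil(1-\theta)t_j\rceil$. Then $t_0\le(1-\theta)^mT+1/\theta$. Let $D_t=0$ for $t\le t_0$, and let
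$$D_t(i)=\mathbb 1\{i\le j\}\qquad\text{for }t_{j-1}<t\le t_j.$$
For $t\le t_0$, (ii) gives $J_t=1$. For $t_{j-1}<t\le t_j$, we have $S_t(j)=(1-\theta)t-t_{j-1}\le0$. By (ii), $J_t\le j$, so the edit is committed with risk $1$. Hence $\widehat D_T=1-t_0/T$, which proves (a).

For the sampled version, construct the sequence with any $\theta'\in(0,\theta)$ in place of $\theta$. In phase $j$ we then have $S_t(j)\le-(\theta-\theta')(1-\theta')^mT$. SAVER's risk estimates are bounded and conditionally unbiased, so their cumulative errors are $O_P(\sqrt T)$ uniformly in $t\le T$. Applying (ii) to the estimates gives $\widehat D_T\ge1-(1-\theta')^m-o(1)$ with probability tending to one.

**Part (b).** We use four steps.

*Step 1: the regret is logarithmic.* Every factor $1+\lambda x_t$ lies in $[a,A]$, where $a=1-\lambda_{\max}\theta>0$ and $A=1+\lambda_{\max}$. With $V_t=\sum_{s\le t}x_s^2$, we have $f_t''\le-V_t/A^2$.

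The increment (i) vanishes if $x_t=0$. Otherwise put $d=\lambda_{t+1}-\lambda_t$. Optimality of $\lambda_t$ gives $f_{t-1}'(\lambda_t)d\le0$, so
$$U_t-U_{t-1}\le\frac{|x_t||d|}{a}-\frac{V_td^2}{2A^2}\le\frac{A^2}{2a^2}\cdot\frac{x_t^2}{V_t}.$$
The first nonzero ratio $x_t^2/V_t$ equals $1$, and later ones are at most $\log(V_t/V_{t-1})$. Since $\mathcal V$ is finite, the first nonzero $V_t$ is bounded below. Thus $U_t=O(\log T)$ for $t\le T$.

*Step 2: an admissible boundary has small total excess.* For $0<\lambda\le\lambda_0:=\min(\lambda_{\max},1/2)$, the inequality $\log(1+y)\ge y-y^2$ on $y\ge-1/2$ gives $G_t\ge\lambda S_t-\lambda^2t$. Take $\lambda=\lambda_0\sqrt{(\log T)/T}$. If $t\le T$ and $M_t<\tau$, then
$$S_t\le(\log\tau+U_t)/\lambda+\lambda T\le\Delta:=C\sqrt{T\log T}.\tag{iii}$$

*Step 3: every block of alarms has positive excess.* Suppose $s<u$ and $M_s<M_u$. By (i), $G_u>G_s\ge f_s(\lambda_{u+1})$. Therefore
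$$0<f_u(\lambda_{u+1})-f_s(\lambda_{u+1})\le\lambda_{u+1}(S_u-S_s),$$
and so $S_u>S_s$.

Let $\mathcal A=\{1\le t\le T:M_t<\tau\}$. If it is nonempty, let $t^*$ be its last element. The set $\{1,\dots,t^*\}\setminus\mathcal A$ splits into maximal blocks $(s,u]$. Each satisfies $M_s<\tau\le M_u$, where we use $M_0=1$ if $s=0$. Each block therefore has positive sum. Removing these blocks from $S_{t^*}$ and using (iii) gives
$$\sum_{t\in\mathcal A}(D_t-\theta)\le\Delta,\tag{iv}$$
which also holds when $\mathcal A$ is empty.

*Step 4: combining the boundaries.* Let $\mathcal A_j$ be the set $\mathcal A$ for boundary $j$. Put
$$n_j=\#\{t\le T:J_t\le j\},\qquad \ell_j=\sum_{t\le T:\,J_t=j}D_t(j).$$
Among rounds up to $T$, we have $\{J_t=j\}\subseteq\mathcal A_j\subseteq\{J_t\le j\}$. Hence (iv) gives $\ell_j\le\theta n_j+\Delta$. Trivially, also $\ell_j\le n_j-n_{j-1}$. Average these two bounds with weights $1-r_{j-1}$ and $r_{j-1}$, respectively. Since $r_j=r_{j-1}+(1-r_{j-1})\theta$, we obtain
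$$\ell_j\le r_jn_j-r_{j-1}n_{j-1}+\Delta.$$
Summing over $j$ gives $N_T\widehat D_T\le r_mN_T+m\Delta$. □

### B.2 Proof of Lemma 1

RELAY moves up one boundary at a time. On $\{\rho_{j-1}<\infty\}$, let $x$ be the ledger at time $\rho_{j-1}$. It is either empty or was last extended at a boundary $i<j$. In both cases $h(x)\le c_{j-1}$.

Under $H_j$, inequality (2) makes
$$W_s=h\bigl(x\,D_{\rho_{j-1}+1}(j)\cdots D_{\rho_{j-1}+s}(j)\bigr),\qquad s\ge0,$$
a nonnegative supermartingale, conditionally on $\mathcal F_{\rho_{j-1}}$. RELAY leaves boundary $j$ only if $W$ reaches $c_j$. By Ville's inequality, this has probability at most $c_{j-1}/c_j=a_j$. □

### B.3 Proof of Theorem 2

Each factor in (3) equals $x_i\frac p\theta+(1-x_i)\frac{1-p}{1-\theta}$. It is nonnegative, and its mean is at most $1$ when the mean of $x_i$ is at most $\theta$. So $\alpha^mM$ is a potential, and Lemma 1 gives validity.

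Let the ledger after round $t$ have length $k\le N_t$. It satisfies $M(x)\le\alpha^{-j}$. The committed risks consist of the ledger and at most $j-1$ other terms, each contributing at most $1$ to $E_t$. It therefore suffices to bound the ledger's excess, and we may assume $k\ge1$ and that its mean is $\bar x=\theta+d$ with $d>0$.

Put $\eta=1/(k+1)$. The points $p=(1-\eta)\bar x+\eta r$ with $r\in[\theta,1]$ fill a fraction $\eta$ of $[\theta,1]$. They satisfy $p\ge(1-\eta)\bar x$ and $1-p\ge(1-\eta)(1-\bar x)$. By the weighted AM–GM inequality, the integrand at such a point is at least
$$\Bigl(\frac p\theta\Bigr)^{k\bar x}\Bigl(\frac{1-p}{1-\theta}\Bigr)^{k(1-\bar x)}\ge(1-\eta)^ke^{k\,\mathrm{kl}(\bar x\|\theta)}.$$
Since $(1-\eta)^k\ge1/e$, we get $k\,\mathrm{kl}(\bar x\|\theta)\le B_t$. Moreover,
$$\mathrm{kl}(\bar x\|\theta)=\int_\theta^{\bar x}\frac{\bar x-u}{u(1-u)}\,du\ge\frac{d^2}{2(\sigma^2+d)}.$$
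Solving the resulting quadratic inequality gives $kd\le\sigma\sqrt{2kB_t}+2B_t$. □

### B.4 Proof of Theorem 3

**Part (a).** Define
$$h_\psi(x)=\sup_{P\text{ null}}P(xX_1X_2\cdots\text{ crosses }\psi).$$
Given $\mu$ with mean at most $\theta$, draw $v\sim\mu$ and then follow a null law that is nearly optimal for $xv$. The result is again a null law, which proves (2). Also $h_\psi(\emptyset)=\Gamma(\psi)\le\gamma$, and $h_\psi(x)=1$ if $x$ itself crosses $\psi$.

With probability $\delta$, output $J_t=1$ forever. Otherwise run RELAY with $h_\psi$ and $a_j=\alpha_j/(1-\delta)$. By Lemma 1, the false-alarm probability at boundary $j$ is at most $(1-\delta)a_j=\alpha_j$.

On the second branch, the ledger always has $h_\psi(x)<1$, so it never crosses $\psi$. After $N$ commits, the committed risks consist of a ledger of length $k\le N$ and at most $m-1$ other terms. Their excess is at most $\psi(k)+m-1\le\psi(N)+m-1$.

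**Part (b).** By hypothesis, there are a null law $P$ and a finite $T$ such that the event
$$A=\{X_{1:T}\text{ crosses }\psi+m-1\}$$
has $P(A)>\gamma$. Let $p(v\mid x)$ be the transition probabilities of $P$, and let $g(x)=P(A\mid X\text{ begins with }x)$. The conditioned law $P(\cdot\mid A)$ has transitions
$$p^*(v\mid x)=p(v\mid x)\,g(xv)/g(x).$$

*The stream.* For $t\le T$, draw $X_t$ from $p^*(\cdot\mid X_{1:t-1})$ and set
$$D_t(i)=X_t\,\mathbb 1\{i\le I_t\}.\tag{v}$$
Set $D_t=0$ afterwards. These risks are nested, and the history determines $X_t=D_t(1)$. Let $P^*$ be the resulting joint law of risks and decisions, and let $F=\{\rho_m\le T\}$.

Under $P^*$, the event $A$ holds almost surely. On $F^c$, all $T$ edits are committed. Their risks equal $X_t$ except when $J_t>I_t$, which happens at most $m-1$ times. So on $F^c$ the committed risks cross $\psi$ before any rejection. It remains to show that $\pi:=P^*(F)<1-\delta$. We may assume $\pi>0$.

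*One null stream for each boundary.* Define $Q_j$ by (v), but draw $X_t$ from $p^*$ while $I_t<j$ and from $p$ while $I_t=j$. Set $X_t=0$ once $I_t>j$ or $t>T$. Then $D_t(j)=0$ unless $I_t=j$, and in that case its conditional mean is at most $\theta$. Thus $Q_j$ satisfies $H_j$.

On $\{\rho_j\le T\}$, put $Z_j=g(X_{1:\rho_j})$. Under $P^*$ we have $Z_j\in(0,1]$ and $Z_0=P(A)$. Consider a history that ends at time $\rho_j\le T$ and has positive $P^*$-probability. The controller contributes the same factors to its probability under $P^*$ and under $Q_j$. The stream's factors differ only for $\rho_{j-1}<t\le\rho_j$. The ratio of its $Q_j$-probability to its $P^*$-probability therefore telescopes to $Z_{j-1}/Z_j$. Validity gives
$$\alpha_j\ge Q_j(\rho_j\le T)\ge\mathbb E^*\Bigl[\mathbb 1\{\rho_j\le T\}\frac{Z_{j-1}}{Z_j}\Bigr]\ge\pi\,\mathbb E^*\Bigl[\frac{Z_{j-1}}{Z_j}\Bigm|F\Bigr].\tag{vi}$$

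*Multiplying the constraints.* There are finitely many histories of length $T$, so all expectations below are finite. Take logarithms in (vi), apply Jensen's inequality, and sum over $j$:
$$\sum_j\log\alpha_j\ge m\log\pi+\log Z_0-\mathbb E^*[\log Z_m\mid F]>m\log\pi+\log\gamma.$$
By the definition of $\gamma$, this says $\pi<1-\delta$. □

### B.5 Proof of Corollary 1

Let $\Gamma_T(b)$ be $\Gamma(\psi)$ for the envelope equal to $b$ up to $T$ and $\infty$ afterwards. Put $b_T=\inf\{b\ge0:\Gamma_T(b)\le e^{-m\kappa}\}$. Rounds and commits coincide before the first rejection, so Theorem 3 gives
$$|R_T(m)-b_T|\le m-1.\tag{vii}$$
By passing to subsequences, it suffices to treat constant $m$ and $m\to\infty$.

**Constant $m$.** We show that $\Gamma_T(z\sigma\sqrt T)\to2\bar\Phi(z)$ for every $z>0$. The lower bound follows from Donsker's theorem and the reflection principle, applied to i.i.d. Bernoulli$(\theta)$ variables.

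For the upper bound, take any null law, with conditional means $\mu_t$. Define
$$X_t'=X_t+(1-X_t)\frac{\theta-\mu_t}{1-\mu_t}\in[X_t,1].$$
This has conditional mean $\theta$, and hence conditional variance at most $\sigma^2$. Put $y_t=\sum_{s\le t}(X_s'-\theta)/(\sigma\sqrt T)$. For $\eta>0$, let
$$u(r,y)=2\bar\Phi\Bigl(\frac{z-y}{\sqrt{1+\eta-r}}\Bigr),\qquad 0\le r\le1.$$
This function is nonnegative, has bounded derivatives of each order, and solves $u_r+\frac12u_{yy}=0$. It is convex in $y$ for $y\le z$, and is at least $1$ for $y\ge z$. While $y_{t-1}\le z$, Taylor's formula gives
$$\mathbb E\bigl[u(\tfrac tT,y_t)-u(\tfrac{t-1}T,y_{t-1})\bigm|X_{1:t-1}\bigr]\le\frac{u_r+\frac12u_{yy}}T+O(T^{-3/2})=O(T^{-3/2}),$$
uniformly over null laws. Stopping when $y_t$ first exceeds $z$, or at $T$, gives
$$\Gamma_T(z\sigma\sqrt T)\le2\bar\Phi\bigl(z/\sqrt{1+\eta}\bigr)+O(T^{-1/2}).$$
Let $T\to\infty$ and then $\eta\downarrow0$. Since $\bar\Phi$ is continuous and strictly decreasing, (vii) yields the claim.

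**Growing $m$.** Put $\varphi(s)=\log(1-\theta+\theta e^s)-s\theta\ge0$ for $s\ge0$. Under every null law, convexity of the exponential makes $\exp(s\sum_{i\le t}(X_i-\theta)-t\varphi(s))$ a supermartingale. Ville's inequality, optimized over $s$, gives Hoeffding's bound
$$\Gamma_T(b)\le\exp\bigl(-T\,\mathrm{kl}(\theta+b/T\,\|\,\theta)\bigr).\tag{viii}$$
For $\sqrt T\ll b\ll T$, the moderate deviation principle (Dembo & Zeitouni, 1998, Theorem 3.7.1) gives $\log\Pr(\mathrm{Bin}(T,\theta)>T\theta+b)\sim-b^2/(2\sigma^2T)$. Together with (viii), this shows that in the same range
$$\log\Gamma_T(b)\sim-b^2/(2\sigma^2T).\tag{ix}$$
Hence $b_T\sim\sigma\sqrt{2m\kappa T}$. The claim follows from (vii), because $m=o(\sqrt{mT})$ and $\bar\Phi^{-1}(e^{-m\kappa}/2)\sim\sqrt{2m\kappa}$.

**Necessity of $m=o(T)$.** The value $R_T(m)$ is nondecreasing in $m$. Indeed, a controller for $m+1$ boundaries yields one for $m$: duplicate the last risk coordinate and identify the two copies in the output.

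Suppose $R_T(m_T)=o(T)$, while $m_T\ge cT$ along a subsequence for some $c>0$. Put $m'=\lceil R_T(m_T)+\sqrt T\rceil$, so that $m'\to\infty$ and $m'=o(T)$. Along the subsequence, eventually
$$m'\ge R_T(m_T)\ge R_T(m')\sim\sigma\sqrt{2m'\kappa T}.$$
This contradicts $m'=o(T)$. □

### B.6 Proof of Theorem 4

**Upper bound.** Fix $\eta\in(0,1)$ and $\delta'\in(0,\delta)$. Put
$$\kappa'=\log\frac{1-\delta'}\alpha,\qquad b=\sigma\sqrt{2(1+\eta)m\kappa'n},\qquad q=\frac{(1-\eta)n}T.$$
By (ix), eventually $\Gamma_n(b)\le e^{-m\kappa'}$.

Draw independent Bernoulli$(q)$ coins $K_t$. Evaluate when $K_t=1$, until $n$ evaluations have been made. On evaluated rounds, run the controller of Theorem 3(a) with failure probability $\delta'$ and envelope $b$ up to length $n$. On other rounds, output $I_t$.

Each coin is independent of the current risk and the history. The process in B.2, held constant on unevaluated rounds, is therefore still a supermartingale. So the controller is $\alpha$-valid.

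Let $\xi_t=D_t(I_t)-\theta$ if $I_t\le m$, and $\xi_t=0$ otherwise. Nestedness gives $E_t\le1+\sum_{s\le t}\xi_s$, where the $1$ covers the first rejected round. With probability $1-\delta'-o(1)$, the RELAY branch is chosen and $\sum_{t\le T}K_t\le n$. On that event $\sum_{s\le t}K_s\xi_s\le b+m$ for all $t\le T$, because this sum comprises the ledger and at most $m$ triggering observations.

The remainder $\sum_{s\le t}(1-K_s/q)\xi_s$ is a martingale with second moment at most $T/q\le n/q^2$. By Doob's maximal inequality, on the same event,
$$\max_{t\le T}E_t\le1+\frac{b+m+O_P(\sqrt n)}q=(1+o_P(1))\frac bq.$$
Letting $\eta\downarrow0$ and $\delta'\uparrow\delta$ proves the upper bound.

**Lower bound.** Fix $c\in(0,1)$, and put $\epsilon=c\sigma\sqrt{2m\kappa/n}$, which tends to $0$. Use the stream (v) with $X_t$ i.i.d. Bernoulli$(\theta+\epsilon)$. Define $Q_j$ as in B.4, now drawing $X_t$ from Bernoulli$(\theta)$ while $I_t=j$. Again $Q_j$ satisfies $H_j$. Let $F=\{\rho_m\le T\}$.

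Let $\Lambda_j$ be the likelihood ratio of Bernoulli$(\theta+\epsilon)$ to Bernoulli$(\theta)$ over the evaluated rounds $t\le T$ with $I_t=j$. The argument for (vi), applied to the history visible to the controller, gives $\alpha\ge\mathbb E[\mathbb 1_F\Lambda_j^{-1}]$. Average over $j$ and apply AM–GM. With $\Lambda=\prod_j\Lambda_j$, we obtain
$$\alpha\ge\mathbb E\bigl[\mathbb 1_F\Lambda^{-1/m}\bigr].\tag{x}$$

There are at most $n$ evaluations, each chosen before its outcome is seen. The predictable part of $\log\Lambda$ is thus at most $n\,\mathrm{kl}(\theta+\epsilon\|\theta)\sim c^2m\kappa$. Its martingale part has second moment $O(n\epsilon^2)=O(m)$. By Chebyshev's inequality, $\log\Lambda\le cm\kappa$ with probability $1-o(1)$. Then (x) gives
$$\Pr(F)\le\alpha e^{c\kappa}+o(1),\qquad\text{where }\alpha e^{c\kappa}<1-\delta.$$

On $F^c$,
$$E_T\ge\sum_{t\le T}(X_t-\theta)-(m-1)=(1-o_P(1))\,T\epsilon,$$
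because $T\epsilon$ is at least a constant times $\sqrt{mT}$, which dominates both $\sqrt T$ and $m$. All error terms are uniform over controllers. Hence $R_{T,n}(m)\ge(1-o(1))T\epsilon$. Let $c\uparrow1$. □

### B.7 Derivation of Table 1

The first row follows from Theorem 1, with $1-0.9^{23}=0.9113\ldots$. For the other rows, $m\kappa=23\log10=52.95\ldots$.

For the upper bounds,
$$500\,\mathrm{kl}(0.263\|0.1)>53.5,\qquad 5000\,\mathrm{kl}(0.147\|0.1)>54.3.$$
By (viii), $b_{500}\le81.5$ and $b_{5000}\le235$.

For the lower bounds, use $\Pr(\mathrm{Bin}(T,\theta)=k)\ge e^{-T\mathrm{kl}(k/T\|\theta)}/(T+1)$. At $(T,k)=(500,125)$ and $(5000,710)$, the right side exceeds $e^{-52.5}$. Hence $b_{500}\ge75$ and $b_{5000}\ge210$.

Applying (vii) with $m-1=22$ gives the finite-horizon entries, and Corollary 1 gives the limits. □
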